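\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\varepsilon^{\mathrm{OPT}}}
\newcommand{\best}{\varepsilon^{\mathrm{BEST}}}
\newcommand{\optx}{\varepsilon^{\mathrm{OPT}}_{\mathrm{exp}}}
\newcommand{\bestx}{\varepsilon^{\mathrm{BEST}}_{\mathrm{exp}}}

\title{On the Optimal Learning Surface in Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
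\maketitle

\begin{abstract}
A meta-learner receives $m$ examples from each of $n$ tasks and selects a hypothesis class from a family $\HH$. Alon, Hanneke, Moran and Shalit showed that, for finite families of VC classes, the worst Empirical Risk Minimizer (ERM) obeys a dichotomy as $n\to\infty$: its error either vanishes at a finite $m$ or decays no faster than $1/m$. They asked whether other algorithms can do better.

We prove a lower bound for every proper algorithm and every finite VC family, and use it to find what remains of the dichotomy. A combinatorial quantity, defined through pairs of classes, tells exactly for which $m$ the error can vanish. It also determines any optimal error below $m^{-3/2}$, up to a logarithm and a constant factor in $m$. The dichotomy itself fails: every monotone rate $r(m)\le m^{-1-\delta}$ is optimal for some two-class family, as an upper bound for all large $m$ and a lower bound for infinitely many $m$. Yet a gap survives. An optimal error that decays polynomially faster than $m^{-3/2}$ must stall over polynomially long ranges of $m$. In particular, no family has optimal error $m^{-2+o(1)}$ or $e^{-\Theta(m)}$.
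\end{abstract}

\section{Introduction}
Many learning systems are trained on a large number of related tasks, each contributing little data. Baxter \cite{baxter} modeled this by drawing tasks, also called domains, from an unknown meta-distribution. The goal is to choose a hypothesis class that contains a good hypothesis for the next domain. Performance is described by a learning surface: the error as a function of the number $n$ of domains and the number $m$ of examples per domain.

Alon, Hanneke, Moran and Shalit \cite{ahms} analyzed this surface for the worst ERM over a finite family of VC classes. They bounded it by $O(1/n+\log m/m)$ and showed that, in non-trivial cases, no proper algorithm improves the term $1/n$. For the dependence on $m$, they left open whether ERMs are optimal and whether the best and worst ERM differ. These are the questions we study.

\subsection{Optimal meta-learners}
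The lower bound in $m$ of \cite{ahms} uses a single domain, repeated $n$ times, on which a wrong class fits every $m$ examples. This defeats an algorithm that only checks consistency. But an algorithm that compares the training sets with one another can pool them and expose the wrong class.

With unlimited domains, a learner knows the full distribution of an $m$-example training set. A lower bound for all algorithms therefore needs different meta-distributions that induce exactly the same distribution of training sets. The underlying question is how much error can be hidden in this way.

\subsection{Shape of the learning surface}
The dichotomy of \cite{ahms} rules out rates such as $m^{-2}$ and $e^{-m}$ for the worst ERM. For optimal learners the answer has two parts. Such rates can be guaranteed, and can be tight infinitely often. However, they cannot be tight at all scales. Below $m^{-3/2}$, the optimal error follows a staircase determined by the sizes of minimal non-realizable samples.

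\section{Problem setup}
\subsection{Meta-learning and the PAC model}
A domain is a distribution $D$ over $\mathcal X\times\{0,1\}$, and a meta-distribution $Q$ is a distribution over domains. For a nonempty class $\cH\subseteq\{0,1\}^{\mathcal X}$, let
\[
L_D(\cH)=\inf_{h\in\cH}\Pr_{(x,y)\sim D}[h(x)\ne y],\qquad L_Q(\cH)=\E_{D\sim Q}L_D(\cH).
\]
Throughout, $\HH$ is a finite family of classes, each of VC dimension at most $d$, where $d\ge1$. We write $\mathrm{RE}(\HH)$ for the set of $Q$ such that $L_Q(\cH)=0$ for some $\cH\in\HH$. We make the usual measurability assumptions. All our examples have countable $\mathcal X$.

A \underline{sample} is a finite set of labeled examples. A class \underline{realizes} a sample if one of its hypotheses labels it correctly, and otherwise \underline{fails} on it. A \underline{hollow star} of $\cH$ is a minimal sample on which $\cH$ fails \cite{bhmz}.

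\subsection{Learning surface}
The \underline{$m$-profile} of $Q$ is the distribution $\E_{D\sim Q}D^m$. The training data $S\sim Q^{(n,m)}$ consist of $n$ independent draws from it. A possibly randomized algorithm is \underline{proper} if it outputs a member of $\HH$. It is an \underline{ERM} if, in addition, its output is consistent, meaning that it realizes each of the $n$ training sets.

\begin{definition}[Optimal learning surface]
The \underline{optimal learning surface} is
\[
\opt(n,m)=\inf_{\mathcal A\ \mathrm{proper}}\ \sup_{Q\in\mathrm{RE}(\HH)}\ \E_{S\sim Q^{(n,m)}}L_Q(\mathcal A(S)).
\]
Restricting the infimum to ERMs defines $\best(n,m)$. The projections on the number of examples are $\optx(m)=\lim_n\opt(n,m)$ and $\bestx(m)=\limsup_n\best(n,m)$.
\end{definition}

The quantity $\eps^{\mathrm{ERM}}_{\mathrm{exp}}(m)$ of \cite{ahms} always charges the worst consistent class. Hence $\optx\le\bestx\le\eps^{\mathrm{ERM}}_{\mathrm{exp}}=O_\HH(\log m/m)$. Their dichotomy says that $\eps^{\mathrm{ERM}}_{\mathrm{exp}}(m)$ is either eventually zero or at least $1/(m+1)$ infinitely often. They call $\HH$ \underline{non-trivial} if some example is realized by two classes and, for any two distinct classes, some meta-distribution is realizable by the first but not by the second.

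\subsection{Main results}
The following quantity plays, for optimal learners, the role that the dual Helly number plays for the worst ERM.

\begin{definition}[Pairwise Helly function]
Let $\emptyset\ne\GG\subseteq\HH$. A sample is \underline{$m$-plausible} for $\GG$ if some class in $\GG$ realizes it and every class in $\GG$ realizes all its subsets of size at most $m$.

We call $\GG$ an \underline{$(m,N)$-obstruction} if every $\cH\in\HH$ fails on some $m$-plausible sample of size at most $N$. The \underline{pairwise Helly function} $\nu(m)$ is the least $N$ such that some pair of classes is an $(m,N)$-obstruction, and is $\infty$ if there is no such $N$.
\end{definition}

The function $\nu$ is nondecreasing, and $\nu(m)>m$. When $\HH=\{\cH_0,\cH_1\}$, it is easy to describe. For each $a$, take the smallest hollow star of $\cH_a$ that has more than $m$ examples and is realized by $\cH_{1-a}$. Then $\nu(m)$ is the larger of the two sizes.

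\begin{theorem}[Optimal error and the pairwise Helly function]\label{thm:char}
There are absolute constants $c,C>0$ and $C_0\in\mathbb N$ such that, for every finite VC family $\HH$ and all $n,m\ge1$:
\begin{enumerate}
\item $\optx(m)=0\iff\bestx(m)=0\iff\nu(m)=\infty$.
\item With the convention that $1/\nu$ and $(\log\nu)/\nu$ vanish at $\nu=\infty$,
\[
\opt(n,m)\ge\frac{c}{|\HH|}\min\left\{\frac1{\nu(C_0m)},\ m^{-3/2}\right\},
\qquad
\bestx(m)\le\frac{Cd\log\nu(m)}{\nu(m)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof idea]
Any obstruction can be reduced to two classes and two hollow stars. We hide the error on each star by matching moments. Conversely, if the consistent classes do not form an obstruction, some class is safe to output.
\end{proof}
The full proof is in Appendix~\ref{app:char}.

Thus a suitable ERM reaches zero error with exactly as few examples per domain as any proper algorithm. Once the optimal error is below $cm^{-3/2}/|\HH|$, it lies between $\Omega_\HH(1/\nu(C_0m))$ and $O_\HH(\log\nu(m)/\nu(m))$. This description leads to a gap in the possible rates.

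\begin{theorem}[Fast rates have plateaus]\label{thm:plateau}
Let $\HH$ be a finite VC family whose optimal error $\eps=\optx$ is always positive and satisfies $\eps(m)=O(m^{-\alpha})$ for some $\alpha>3/2$. Then there are $\gamma,c'>0$ such that, for infinitely many $m$,
\[
\eps\bigl(\lfloor m^{1+\gamma}\rfloor\bigr)\ \ge\ \frac{c'\,\eps(m)}{\log(1/\eps(m))}.
\]
\end{theorem}
\begin{proof}[Proof idea]
There are finitely many types of obstruction, so two nearby scales have the same type. Combining the large stars of the earlier scale with the small stars of the later one shows that $\nu$ is constant between them.
\end{proof}
The full proof is in Appendix~\ref{app:plateau}. Taking logarithms gives the following.

\begin{corollary}[Forbidden rates]
No finite VC family has $\optx(m)=m^{-\alpha+o(1)}$ with $3/2<\alpha<\infty$, or $\optx(m)=\exp(-\Theta(m^\beta))$ with $\beta>0$.
\end{corollary}

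Our examples show that the exponent in the upper bound of \cite{ahms} cannot be improved, while their dichotomy does not extend to optimal learners. Put $\varphi_d(m)=m^{-1}(m\ln m)^{-1/d}$.

\begin{theorem}[Attainable rates]\label{thm:rates}
Let $d\ge4$. Each of the following holds for some non-trivial family of two classes of VC dimension at most $d$.
\begin{enumerate}
\item $\opt(n,m)\ge\varphi_d(m)/160$ for all $n$ and all large $m$.
\item Given any nonincreasing $r:\mathbb N\to(0,1]$ with $r=o(\varphi_d)$, we have $\bestx(m)\le r(m)$ for all large $m$, and $\optx(m)\ge r(m)/128$ for infinitely many $m$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof idea]
We hide an error of order $\varphi_d(m)$ by sharing secrets among committees of $d$ examples. A learner only needs to test one of the two classes. For the second part, we let one class set the size of the error and the other set the value of $m$ at which it disappears.
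\end{proof}
The full proof is in Appendix~\ref{app:rates}.

In part~2 the optimal error never vanishes, so the dichotomy of \cite{ahms} puts the worst ERM at $1/(m+1)$ or more infinitely often. The best and worst ERM can therefore be arbitrarily far apart, even when neither reaches zero error.

\section{Related work}
The model is Baxter's \cite{baxter}. Aliakbarpour et al.\ \cite{abbssu} showed that small certificates of non-realizability permit meta-learning with boundedly many examples per domain. The closest work is \cite{ahms}, which turns this into an exact condition for the worst ERM. The subsampling step in our upper bound comes from these two papers. Hollow stars and the dual Helly number were studied for proper PAC learning by Bousquet et al.\ \cite{bhmz}. Limits on the benefit of many tasks are also known in a different model, where several sources are used to learn one classifier \cite{hk,hx}.

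Moment matching and its duality with polynomial approximation are standard in functional estimation \cite{lns,wy}. Our lower bound for stars is a continuous relative of the approximate degree of surjectivity, determined by Sherstov \cite{sherstov18} and by Bun, Kothari and Thaler \cite{bkt}. From \cite{bt,bkt} we take the idea of using a rapidly decaying dual polynomial for OR \cite{ns,spalek} and then controlling the total mass. We need a one-sided version, because one of our distributions must be exactly realizable, and we prove it directly.

Sharing secrets among committees goes back to Bracha \cite{bracha}. Bogdanov, Ishai, Viola and Williamson \cite{bivw} developed bounded indistinguishability over large alphabets and its link to secret sharing. Our construction adds control of the VC dimension. Over the Boolean alphabet, Sherstov \cite{sherstov22} obtained a related near-linear lower bound for formulas of constant width.

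\section{Analysis}
All our lower bounds use one observation. If $Q_0,Q_1\in\mathrm{RE}(\HH)$ have the same $m$-profile, then the output of any algorithm has the same law under both. So for every $n$,
\begin{equation}\label{eq:two}
\opt(n,m)\ge\frac12\min_{\cH\in\HH}\bigl(L_{Q_0}(\cH)+L_{Q_1}(\cH)\bigr).
\end{equation}

\subsection{Obstructions}
The definition of $\nu$ mentions only pairs, although many classes may be consistent with the data. The next lemma explains why this is enough.

\begin{lemma}[Reduction to two stars]\label{lem:pair}
Suppose that some $\GG\subseteq\HH$ is an $(m,N)$-obstruction. Then there are $\cG_0,\cG_1\in\HH$ and samples $S_0,S_1$ such that:
\begin{enumerate}
\item For $a=0,1$, the sample $S_a$ is a hollow star of $\cG_a$, is realized by $\cG_{1-a}$, and satisfies $m<|S_a|\le N$.
\item Every $\cH\in\HH$ fails on $S_0$, on $S_1$, or on a sample of size at most $N$ that both $\cG_0$ and $\cG_1$ realize.
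\end{enumerate}
Conversely, these conditions make $\{\cG_0,\cG_1\}$ an $(m,N)$-obstruction.
\end{lemma}
\begin{proof}[Proof idea]
Among the undominated classes, choose two that realize a maximal collection of plausible samples in common.
\end{proof}
The full proof is in Appendix~\ref{app:pair}.

\subsection{Hidden error}
\begin{definition}[Blocks and hidden error]
A \underline{block} $B=(W,\cR)$ is a finite set $W$ with a nonempty collection $\cR$ of nonempty subsets, called \underline{holes}. For a distribution $p$ on $W$, let $\ell_B(p)=\min_{R\in\cR}p(R)$. The \underline{hidden error} is
\[
e_B(m)=\max\bigl\{\E_{p\sim P}\,\ell_B(p)\ :\ \E_{p\sim P}\,p^m=\E_{p\sim P'}\,p^m,\ \ \E_{p\sim P'}\,\ell_B(p)=0\bigr\},
\]
where $P,P'$ range over priors on such distributions. We set $e_B(0)=\max_p\ell_B(p)$.
\end{definition}

The maximum exists by compactness, and $e_B$ is nonincreasing. Also $e_B(m)=0$ for $m\ge|W|$: if $\ell_B(p)>0$, then $|W|$ draws from $p$ meet every hole with positive probability, which never happens under $P'$.

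The \underline{$K$-star} is the block on $[K]$ whose holes are the singletons, so that $\ell_B(p)=\min_ip_i$.

\begin{lemma}[Hiding a star]\label{lem:star}
Let $B$ be the $K$-star. If $K>m$, then $e_B(m)>0$. If $K>C_0m$, where $C_0=10^6$, then for an absolute constant $c_0>0$,
\[
e_B(m)\ge c_0\min\bigl\{1/K,\ \sqrt K/m^2\bigr\}.
\]
\end{lemma}
\begin{proof}[Proof idea]
A small hidden error yields a polynomial that is small on the boundary of the simplex and large in its interior. Averaging it over heavy-tailed masses gives a univariate polynomial of much lower degree, which contradicts Markov's inequality.
\end{proof}
The full proof is in Appendix~\ref{app:star}.

\subsection{Building families}
Take blocks $B_i=(W_i,\cR_i)$, $i\in\mathbb N$, on disjoint sets, with $e_{B_i}(0)\to0$. Assume each $W_i$ has a point $*_i$ that lies in no hole. Split $\mathbb N$ into two infinite \underline{sides} $I_0,I_1$. On $\mathcal X=\bigcup_iW_i$, define
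\begin{equation}\label{eq:family}
\cH_a=\{\one_{W_i\setminus R}: i\in\mathbb N,\ R\in\cR_i\}\cup\{\one_{W_i}: i\notin I_a\},\qquad a=0,1.
\end{equation}
This family is non-trivial. Both classes realize $(*_i,1)$, and for $i\in I_a$ only $\cH_{1-a}$ realizes $W_i\times\{1\}$.

\begin{lemma}[From blocks to families]\label{lem:assemble}
For the family \eqref{eq:family}, all $n,m\ge1$, $i\in I_0$ and $j\in I_1$,
\[
\opt(n,m)\ge\tfrac14\min\{e_{B_i}(m),e_{B_j}(m)\},\qquad
\bestx(m)\le\min_{a\in\{0,1\}}\sum_{l\in I_a}e_{B_l}(m).
\]
\end{lemma}

\begin{lemma}[Committee blocks]\label{lem:committee}
Fix $d\ge4$, and let $N_k=\bigl\lceil3k\lceil3k\ln k\rceil^{1/d}\bigr\rceil$. For every large $k$ there is a block $B(k)$, with a point in no hole, such that
\[
e_{B(k)}(0)\le1/N_k,\qquad e_{B(k)}(k)\ge1/(8N_k).
\]
Any family \eqref{eq:family} built from copies of these blocks has VC dimension at most $d$.
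\end{lemma}
Both lemmas are proved in Appendix~\ref{app:build}. Building families from stars instead tests the threshold $3/2$; the proof is in Appendix~\ref{app:sharp}.

\begin{proposition}[The threshold $3/2$]\label{prop:sharp}
For no $\delta>0$ can the term $m^{-3/2}$ in Theorem~\ref{thm:char} be replaced by $m^{-3/2+\delta}$. Theorem~\ref{thm:plateau} becomes false if $3/2$ is replaced by any number below $4/3$.
\end{proposition}

\section{Future work}
We do not determine the exact threshold for plateaus, which lies between $4/3$ and $3/2$. At the other end, Theorem~\ref{thm:rates} approaches the exponent $1$ only as $d$ grows. We do not know whether a single VC family has optimal error $m^{-1-o(1)}$. Finally, our upper bounds concern the limit $n\to\infty$ and may need very many domains. The trade-off at finite $n$ is not addressed here.

\appendix
\section{Appendix}

\subsection{Obstructions}\label{app:pair}
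\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Let $\cW$ be the collection of $m$-plausible samples for $\GG$ of size at most $N$. It is closed under taking subsets. Let $\cW_m$ consist of its members of size at most $m$. For $\cH\in\HH$, let $\Delta(\cH)$ consist of the members of $\cW$ that $\cH$ realizes. By assumption, $\Delta(\cH)\ne\cW$ for every $\cH$.

Among the sets $\Delta(\cH)$ that contain $\cW_m$, let $\mathcal F$ be the inclusion-maximal ones. The sets $\Delta(\cG)$, $\cG\in\GG$, contain $\cW_m$ and cover $\cW$. So $\mathcal F$ covers $\cW$, and hence $|\mathcal F|\ge2$. Choose distinct $\Delta_0,\Delta_1\in\mathcal F$ whose intersection $I$ is inclusion-maximal among all such intersections. Choose $\cG_a$ with $\Delta(\cG_a)=\Delta_a$.

Since $\Delta_0,\Delta_1$ are incomparable, we can take a minimal sample $S_a\in\Delta_{1-a}\setminus\Delta_a$. All its proper subsets lie in $I$. Also $|S_a|>m$, because $\cW_m\subseteq\Delta_a$. This gives condition~1.

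Suppose some $\cH$ realizes $S_0$, $S_1$ and every member of $I$. As $\cW_m\subseteq I$, we have $\Delta(\cH)\subseteq\Delta$ for some $\Delta\in\mathcal F$. Then $\Delta\ne\Delta_1$, because $S_1\in\Delta\setminus\Delta_1$. But $\Delta\cap\Delta_1$ contains $I\cup\{S_0\}$, contradicting the maximality of $I$. This gives condition~2.

For the converse, all samples named in condition~2 are $m$-plausible for $\{\cG_0,\cG_1\}$.
\end{proof}

\subsection{Hidden error of a star}\label{app:star}
We first prove two auxiliary lemmas.

\begin{lemma}[Duality]\label{lem:dual}
Let $B$ be a block and $\eta>e_B(m)$. There is $T:W^m\to\mathbb R$ such that the homogeneous polynomial $T(p)=\E_{p^m}T$ satisfies $T(p)\ge\ell_B(p)$ for all distributions $p$, and $T(p)\le\eta$ whenever $\ell_B(p)=0$.
\end{lemma}
\begin{proof}
The sets $\mathcal C=\mathrm{conv}\{(p^m,\ell_B(p))\}$ and $\mathcal C'=\mathrm{conv}\{p^m:\ell_B(p)=0\}$ are compact. By the definition of $e_B$, the set $\mathcal C$ is disjoint from $\mathcal C'\times[\eta,\infty)$. Strict separation gives a vector $a$ and reals $s,b$ with
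\[
\langle a,v\rangle+sz<b<\langle a,v'\rangle+s\eta\qquad\text{for all }(v,z)\in\mathcal C,\ v'\in\mathcal C'.
\]
Taking $v=v'$ and $z=0$ shows that $s>0$. Set $T=(b-a)/s$.
\end{proof}

\begin{lemma}[Interpolation weights]\label{lem:weights}
For $t\ge1$, there are reals $w_x$, indexed by $x\in\{1,2\}\cup\{4i^2:1\le i\le t\}$, such that $q(0)=\sum_xw_xq(x)$ for every polynomial $q$ of degree at most $t$, and
\[
\Lambda:=\sum_x|w_x|\le15,\qquad\sum_x|w_x|\,x\,e^{x/(8t)}\le31.
\]
\end{lemma}
\begin{proof}
Take the Lagrange weights. Then
\[
|w_{4i^2}|=\frac{2}{(4i^2-1)(4i^2-2)}\cdot\frac{2\,(t!)^2}{(t-i)!\,(t+i)!}\le\frac{2}{3i^4}\,e^{-i^2/(2t)},
\]
since $(t!)^2/((t-i)!(t+i)!)=\prod_{j=1}^i\bigl(1-\frac{2j-1}{t+j}\bigr)$. Hence $\sum_{x\ge4}|w_x|<0.73$ and $\sum_{x\ge4}|w_x|xe^{x/(8t)}<4.4$. Solving $\sum_xw_x=1$ and $\sum_xxw_x=0$ for $w_1,w_2$ gives $|w_1|\le7.86$ and $|w_2|\le6.13$. Both bounds follow.
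\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
Let $K>m$, and write $U_A$ for the uniform distribution on $A$. Since $m$ draws cannot cover $[K]$, inclusion--exclusion gives
\[
\sum_{\emptyset\ne A\subseteq[K]}(-1)^{K-|A|}|A|^m\,U_A^m=0.
\]
After normalization, the positive and negative terms define priors $P$ and $P'$ with the same profile. The prior $P$ charges $U_{[K]}$, and $P'$ charges only proper subsets. So $e_B(m)>0$.

Now let $K>C_0m$, and put
\[
k=K-1,\qquad t=\lceil1000\,m/\sqrt k\,\rceil,\qquad N=512\max\{K,mt\}.
\]
Then $N=O(\max\{K,m^2/\sqrt K\})$. Fix $\eta>e_B(m)$ and take $T$ from Lemma~\ref{lem:dual}. It suffices to show $\eta\ge1/(40N)$.

\emph{Step 1: pointwise bounds.}
Let $p^A$ be $p$ with the coordinates in $A$ set to zero. Each monomial of $T$ omits one of the first $m+1$ variables, so
\[
T(p)=\sum_{\emptyset\ne A\subseteq[m+1]}(-1)^{|A|+1}T(p^A).
\]
By homogeneity, $0\le T(p^A)\le\eta$. Thus $0\le T\le2^m\eta$ on the simplex.

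For $u\in[0,\infty)^k$, write $|u|=\sum_iu_i$ and define
\[
F(u)=T(u_1/N,\dots,u_k/N,\,1-|u|/N).
\]
Call $u$ \emph{light} if $|u|\le N/2$. For light $u$ we have $0\le F(u)\le2^m\eta$. Moreover, $F(u)\le\eta$ if some $u_i=0$, and $F(u)\ge1/N$ if all $u_i\ge1$.

A polynomial of degree $m$ bounded by $1$ on $[0,1]$ has absolute value at most $(4s)^m$ at any $s\ge1$ \cite{rivlin}. Applying this on the ray through $u$ gives
\begin{equation}\label{eq:heavy}
|F(u)|\le\eta\,(16|u|/N)^m\qquad\text{whenever }|u|>N/2.
\end{equation}

\emph{Step 2: random masses.}
View the weights of Lemma~\ref{lem:weights} as a signed measure $w$. For $\theta\in[0,1]$, define the probability measure
\[
\mu_\theta=\bigl(|w|+\theta(\delta_0-w)\bigr)/\Lambda,
\]
and let $q(\theta)=\E_{u\sim\mu_\theta^k}F(u)$. The first $t$ moments of $\mu_\theta$ do not depend on $\theta$, and the others are affine in $\theta$. Each monomial of $F$ has at most $m/t$ exponents above $t$. Therefore $q$ is a polynomial of degree at most $m/t\le\sqrt k/1000$.

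Away from zero, $\mu_\theta\le2|w|$. Using $e^y\le1+ye^y$, we get $\E_{\mu_\theta}e^{x/(8t)}\le1+62/(8t)\le e^{8/t}$. For $|u|>N/2$,
\[
(16|u|/N)^m\le e^{16m|u|/N}\le e^{|u|/(16t)}\le e^{|u|/(8t)}\,e^{-N/(32t)}.
\]
Consequently
\[
\E_{\mu_\theta^k}\bigl[(16|u|/N)^m\,\one\{|u|>N/2\}\bigr]\le e^{8K/t-N/(32t)}\le e^{-8m}.
\]
So $u$ is light with probability at least $1/2$. By \eqref{eq:heavy}, the other vectors contribute at most $\eta$ to $q(\theta)$ in absolute value.

\emph{Step 3: decay of $q$.}
Let $A_0=\E_{\mu_0^k}[F(u)\one\{u\text{ is light}\}]$. Then $A_0\ge1/(2N)$ and $q(0)\ge A_0-\eta$. Fix $0\le\theta\le\theta_0:=1/3600$. Light vectors with a zero coordinate contribute between $0$ and $\eta$ to $q(\theta)$.

On vectors with no zero coordinate, the density of $\mu_\theta^k$ with respect to $\mu_0^k$ is
\[
\prod_i(1-\theta\sigma_i)\le\exp\Bigl(-\theta\sum_i\sigma_i\Bigr),\qquad\sigma_i=\operatorname{sign}(w_{u_i}).
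\]
The light ones with $\sum_i\sigma_i\ge k/30$ therefore contribute at most $A_0e^{-\theta k/30}$.

Under $\mu_0$, each $\sigma_i$ has mean $1/\Lambda\ge1/15$. By Hoeffding's inequality, $\sum_i\sigma_i<k/30$ has $\mu_0^k$-probability at most $e^{-k/1800}$. The remaining light vectors thus contribute at most $2^m\eta\,e^{\theta k}e^{-k/1800}\le\eta$, as $k\ge C_0m$. Altogether,
\[
-\eta\le q(\theta)\le3\eta+A_0e^{-\theta k/30}\qquad(0\le\theta\le\theta_0).
\]

\emph{Step 4: Markov's inequality.}
Suppose $\eta\le A_0/20$. Then $|q|\le1.15A_0$ on $[0,\theta_0]$, while $q(0)\ge0.95A_0$ and $q(60/k)\le0.3A_0$. Note that $60/k\le\theta_0$. Markov's inequality \cite{rivlin} states that $|q'|\le2(\deg q)^2\max|q|/\theta_0$ on this interval. Hence
\[
0.65A_0\le\frac{60}{k}\cdot\frac{2k}{10^6}\cdot3600\cdot1.15A_0<0.5A_0,
\]
a contradiction. So $\eta>A_0/20\ge1/(40N)$.
\end{proof}

\subsection{Characterization of the optimal error}\label{app:char}
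\begin{proof}[Proof of Theorem~\ref{thm:char}]
\emph{Lower bounds.}
Let $m'\ge m$ be such that $N=\nu(m')$ is finite. Apply Lemma~\ref{lem:pair} at $(m',N)$. Identify $S_a$ with the $|S_a|$-star, and let $P_a,P_a'$ attain its hidden error $e_a$ at $m$.

Every domain drawn from $P_a'$ is supported on a proper subset of $S_a$, so both $\cG_0$ and $\cG_1$ realize it. Every domain drawn from $P_a$ is realized by $\cG_{1-a}$. Any class that fails on $S_a$ has error at least $e_a$ under $P_a$.

For each $\cH\in\HH$, choose a nonempty sample $V_\cH$ of size at most $N$ that both $\cG_0$ and $\cG_1$ realize. Choose it so that $\cH$ fails on it, if this is possible; otherwise take one example from $S_0$. Let $U$ be the meta-distribution that picks $\cH$ uniformly and returns the uniform domain on $V_\cH$. Define
\[
Q_0=\tfrac13(P_0'+P_1+U),\qquad Q_1=\tfrac13(P_0+P_1'+U).
\]
These have the same $m$-profile, and $L_{Q_a}(\cG_a)=0$. By condition~2 of Lemma~\ref{lem:pair} and \eqref{eq:two}, for every $n$,
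\[
\opt(n,m)\ge\frac16\min\left\{e_0,\ e_1,\ \frac1{N|\HH|}\right\}.
\]
With $m'=m$, Lemma~\ref{lem:star} shows that this is positive. With $m'=C_0m$, it gives $e_a\ge c_0\min\{1/N,m^{-3/2}\}$, because $C_0m<|S_a|\le N$. This proves the lower bound in part~2.

\emph{Upper bound.}
Fix an integer $N$ with $m\le N<\nu(m)$. By Lemma~\ref{lem:pair}, no subfamily is an $(m,N)$-obstruction. So for each nonempty $\GG\subseteq\HH$, some $\cH_\GG\in\HH$ realizes all $m$-plausible samples for $\GG$ of size at most $N$.

The algorithm computes the set $\GG$ of consistent classes and outputs $\cH_\GG$. Each training set is $m$-plausible for $\GG$, so this is an ERM.

We use the $\eps$-net theorem \cite{behw} in the following form. Let $\eta_N=C'd\log(2N)/N$ for a suitable absolute constant $C'$. If $L_D(\cH)>\eta_N$, then $\cH$ fails on $N$ draws from $D$ with probability at least $1/2$. Therefore
\begin{equation}\label{eq:net}
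L_Q(\cH)\le\eta_N+2\Pr[\cH\text{ fails on a draw from the $N$-profile of }Q].
\end{equation}

Let $L_Q(\cH^*)=0$. Almost surely, $\cH^*$ realizes a draw from any profile of $Q$, so $\cH^*\in\GG$. Fix $\zeta\in(0,1)$. Except with probability $|\HH|(1-\zeta)^n$, each class in $\GG$ fails on a fresh draw from the $m$-profile with probability at most $\zeta$. In that case, a union bound shows that a fresh draw from the $N$-profile is $m$-plausible for $\GG$, except with probability $|\HH|\binom Nm\zeta$. By \eqref{eq:net},
\[
\best(n,m)\le\eta_N+2|\HH|\tbinom Nm\zeta+|\HH|(1-\zeta)^n.
\]
Letting $n\to\infty$ and then $\zeta\to0$ gives $\bestx(m)\le\eta_N$. Take $N=\nu(m)-1$ if $\nu(m)$ is finite, and let $N\to\infty$ otherwise. This completes both parts.
\end{proof}

\subsection{Plateaus}\label{app:plateau}
\begin{proof}[Proof of Theorem~\ref{thm:plateau}]
Since $\eps>0$, the function $\nu$ is finite everywhere. Since $\alpha>3/2$, for large $m$ the minimum in Theorem~\ref{thm:char} must equal its first term. Hence
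\begin{equation}\label{eq:fast}
\eps(m)\ge\frac{c}{|\HH|\,\nu(C_0m)}\qquad\text{for all large }m.
\end{equation}
Thus $\nu(C_0m)=\Omega(m^\alpha)$. By monotonicity, $\nu(M)\ge M^{3/2}$ for all large $M$.

For each $M$, fix $\cG_0,\cG_1,S_0,S_1$ given by Lemma~\ref{lem:pair} at $(M,\nu(M))$. Call $S_a$ \emph{small} if $|S_a|\le M^{5/4}$, and \emph{large} otherwise. The \emph{type} of $M$ records the ordered pair $(\cG_0,\cG_1)$ and, for each $a$, both the set of classes that fail on $S_a$ and whether $S_a$ is small. Let $\tau$ be the number of possible types. It depends only on $|\HH|$.

For a large integer $b$, consider the $\tau+1$ numbers $b^{5\tau},b^{5\tau+1},\dots,b^{6\tau}$. Two of them, $M<M'$, have the same type, and they satisfy
\[
M^{1+1/(6\tau)}\le M'\le M^{6/5}.
\]
For each $a$, select a star as follows.
\begin{itemize}
\item If $S_a$ is large, use the star from scale $M$. Its size exceeds $M^{5/4}\ge M'$ and is at most $\nu(M)$.
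\item If $S_a$ is small, use the star from scale $M'$. Its size exceeds $M'$ and is at most $(M')^{5/4}\le M^{3/2}\le\nu(M)$.
\end{itemize}
Because the types agree, the same classes fail on the selected stars as on those from scale $M$. Every other class fails on a sample of size at most $\nu(M)$ realized by both $\cG_0$ and $\cG_1$. So the conditions of Lemma~\ref{lem:pair} hold at $(M',\nu(M))$, and $\nu(M')=\nu(M)$.

Put $\gamma=1/(7\tau)$. For large $b$ we have $C_0\lfloor M^{1+\gamma}\rfloor\le M'$, so \eqref{eq:fast} gives
\[
\eps(\lfloor M^{1+\gamma}\rfloor)\ge\frac{c}{|\HH|\,\nu(M)}.
\]
On the other hand, $\eps(M)\le Cd\log\nu(M)/\nu(M)$. For large $M$ this implies $\log\nu(M)\le2\log(1/\eps(M))$, and hence
\[
\frac1{\nu(M)}\ge\frac{\eps(M)}{2Cd\log(1/\eps(M))}.
\]
Combining the last two displays and letting $b\to\infty$ proves the theorem.
\end{proof}

\subsection{Building families}\label{app:build}
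\begin{proof}[Proof of Lemma~\ref{lem:assemble}]
\emph{Lower bound.}
Regard a distribution $p$ on $W_l$ as a domain with all labels equal to $1$. If $l\in I_a$, then $L_p(\cH_a)=\ell_{B_l}(p)$ and $L_p(\cH_{1-a})=0$. Let $P_l,P_l'$ attain $e_{B_l}(m)$, and apply \eqref{eq:two} to $Q_0=\frac12(P_i'+P_j)$ and $Q_1=\frac12(P_i+P_j')$.

\emph{Upper bound.}
Fix $a$. Let $\pi_l$ send $(x,1)$ to $x$ when $x\in W_l$, and send every other example to $*_l$. Put
\[
\ell_l(D)=\ell_{B_l}(\pi_lD)=\min_{R\in\cR_l}D(R\times\{1\}).
\]
For $l\in I_a$, each hypothesis of $\cH_a$ vanishes on some hole of $B_l$. So $L_D(\cH_a)=0$ implies $\ell_l(D)=0$.

We claim that $L_D(\cH_{1-a})=0$ implies $L_D(\cH_a)\le\sup_{l\in I_a}\ell_l(D)$. If $D$ has no positive examples, then $L_D(\cH_a)\le\inf_lD(W_l\times\{0\})=0$. Otherwise $D(W_l\times\{1\})>0$ for some $l$. Hypotheses from other blocks have at least this much error, so one of the finitely many hypotheses from block $l$ has error zero. Either it belongs to $\cH_a$, or it is $\one_{W_l}$ with $l\in I_a$. In the latter case $L_D(\cH_a)\le\ell_l(D)$. This proves the claim.

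Fix $J\in\mathbb N$ and $\zeta>0$. Take $T_l$ from Lemma~\ref{lem:dual} with parameter $e_{B_l}(m)+\zeta/J$, and set
\[
T=\sum_{l\in I_a,\ l\le J}T_l\circ\pi_l+\sup_{l>J}e_{B_l}(0),\qquad
\eta=\sum_{l\in I_a}e_{B_l}(m)+\zeta+\sup_{l>J}e_{B_l}(0).
\]
Here $T$ is a bounded function of a training set. Its mean is at most $\eta$ if $L_Q(\cH_a)=0$, and at least $L_Q(\cH_a)$ if $L_Q(\cH_{1-a})=0$.

If only one class is consistent, output it. Otherwise output $\cH_a$ exactly when the average of $T$ over the training sets is at most $\eta+\zeta$. This is an ERM. By Hoeffding's inequality, its expected error is at most $\eta+2\zeta+o(1)$ as $n\to\infty$, uniformly in $Q$. Let $\zeta\to0$ and $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:committee}]
Write $t=\lceil3k\ln k\rceil$, $N=N_k$ and $G=4t^2$. For large $k$ we have $N\le k^2$ and $N^2\ge4Gd^4$.

\emph{Step 1: committees.}
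We find a collection $\mathcal E$ of $G$ subsets of $[N]$, each of size $d$, such that any two share at most one element and any $k$ elements contain at most $t$ of them.

Draw $2G$ independent uniform $d$-subsets. Since $(k/N)^d\le1/(81t)$, the probability that some $k$-set contains $t$ of them is at most
\[
\binom Nk\binom{2G}t(k/N)^{dt}\le k^{2k}(8e/81)^t\le k^{-k}<1/2.
\]
The expected number of pairs sharing two elements is at most $2G^2d^4/N^2\le G/2$. So some outcome has no such $k$-set and at most $G$ such pairs. Delete one member of each pair and keep $G$ of the remaining subsets.

\emph{Step 2: the block.}
Let $\Sigma=\{0,1\}^{\mathcal E}$ and $W=\{*\}\cup([N]\times\Sigma)$. Call $\{j\}\times\Sigma$ the $j$th \emph{column}. The holes are the $N$ columns, together with all sets
\[
R_{g,s}=\bigcup_{j\in g}\{j\}\times(\Sigma\setminus\{s_j\}),\qquad g\in\mathcal E,\quad s\in\Sigma^g,\quad\bigoplus_{j\in g}s_j(g)=1.
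\]
The columns are disjoint, so $e_{B(k)}(0)\le1/N$.

\emph{Step 3: the priors.}
Given $y\in\{0,1\}^{\mathcal E}$, draw $x_1,\dots,x_N\in\Sigma$ uniformly subject to $\bigoplus_{j\in g}x_j(g)=y_g$ for every $g\in\mathcal E$. Let $p$ be uniform on the $N$ points $(j,x_j)$. If $y=0$, then every hole contains one of these points, so $\ell_{B(k)}(p)=1/N$. If $y_g=1$, then $p(R_{g,s})=0$ for $s=(x_j)_{j\in g}$.

Condition on the set $J$ of columns visited by $k$ draws from $p$. This set is independent of $x$ and $y$. Any proper subset of the bits in a parity constraint is uniform, and different constraints involve different bits. So the law of $(x_j)_{j\in J}$ depends only on the bits $y_g$ with $g\subseteq J$. There are at most $t$ such bits.

Take $w=w^+-w^-$ from Lemma~\ref{lem:weights}. The measures $\delta_0+w^-$ and $w^+$ live on $\{0,\dots,G\}$, have the same first $t$ moments, and both have mass $(\Lambda+1)/2\le8$. Normalize them. Use each to draw a Hamming weight, and then draw $y$ uniformly with that weight.

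The probability of a pattern on at most $t$ bits is a polynomial of degree at most $t$ in the weight. So the two resulting priors on $p$ have the same $k$-profile. Under the first, $y=0$ with probability at least $1/8$. Under the second, $y\ne0$ always. Hence $e_{B(k)}(k)\ge1/(8N)$.

\emph{Step 4: VC dimension.}
Suppose $\cH_a$ shatters a set $A$ with $|A|\ge5$. The all-ones pattern shows that $A$ lies in one block. Every non-constant pattern is then produced by a hole of that block, whose points receive label $0$. In particular, $*\notin A$.

A hole that meets a column contains all of it except at most one point. So $A$ has at most two points in each column, and meets at least three columns. A hole that meets two given columns comes from the unique committee containing both.

Suppose $u,u'\in A$ share a column, and let $v,v'\in A$ lie in two further, distinct columns. The patterns $1000$ and $1100$ on $(u,u',v,v')$ must come from the same committee. The first pattern forces that committee to contain the column of $u$, which makes the second impossible. So the points of $A$ lie in distinct columns.

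Finally, consider the patterns with a single $1$. Any two of their committees share at least three columns, so all these committees coincide. This committee contains every column met by $A$, and thus $|A|\le d$.
\end{proof}

\subsection{Attainable rates}\label{app:rates}
\begin{proof}[Proof of Theorem~\ref{thm:rates}]
For large $k$, the sequence $N_k$ is increasing, $N_{k+1}\le2N_k$, and $N_k\le5/\varphi_d(k)$.

For part~1, put one copy of $B(k)$ on each side for every large $k$. Lemmas~\ref{lem:assemble} and~\ref{lem:committee} give $\opt(n,m)\ge1/(32N_m)\ge\varphi_d(m)/160$.

For part~2, choose $M_0$ so that the above properties and $r(k)\le1/(4N_k)$ hold for all $k\ge M_0$, and $B(k)$ is defined there. We add one block to each side at each stage $s=1,2,\dots$.

Choose $k>M_{s-1}$ with $1/N_k\le2^{-s}r(M_{s-1})$, and put $B_s=B(k)$ on side $0$. Let $m_s$ be the largest $m$ with $e_{B_s}(m)\ge r(m)/2$. It exists, and $m_s\ge k$, because the inequality holds at $m=k$ and $e_{B_s}$ is eventually zero.

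Let $k'\ge M_0$ be least with $1/N_{k'}\le r(m_s)/2$, and put $B_s'=B(k')$ on side $1$. Since $1/N_{m_s}\ge4r(m_s)$, we have $k'>m_s$. By minimality, $1/N_{k'}>r(m_s)/4$. Let $M_s$ be the larger of the sizes of these two blocks.

Now $e_{B_s'}(m_s)\ge e_{B_s'}(k')\ge r(m_s)/32$. So Lemma~\ref{lem:assemble} gives $\optx(m_s)\ge r(m_s)/128$ for every $s$.

For the upper bound, let $M_{s-1}<m\le M_s$. Blocks from earlier stages have hidden error zero. On either side, blocks from later stages contribute at most $\sum_{j>s}2^{-j}r(M_{j-1})\le r(m)/2$. If $m\le m_s$, then $e_{B_s'}(m)\le1/N_{k'}\le r(m)/2$. If $m>m_s$, then $e_{B_s}(m)<r(m)/2$. In both cases the hidden errors on one side sum to at most $r(m)$, and Lemma~\ref{lem:assemble} gives $\bestx(m)\le r(m)$.
\end{proof}

\subsection{The threshold $3/2$}\label{app:sharp}
\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $B_K$ be the $K$-star with an extra point $*$ that lies in no hole. The lower bound of Lemma~\ref{lem:star} still applies. We first show that, for $m\ge2$,
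\begin{equation}\label{eq:starupper}
e_{B_K}(m)\le\min\bigl\{1/K,\ O(\sqrt K\log^3m/m^2)\bigr\}.
\end{equation}
The bound $1/K$ is immediate.

Sherstov \cite[Theorem 1.3]{sherstov18} considers Boolean $N\times K$ matrices with at most $N$ ones, where $N\ge K$. He approximates the function ``every column contains a one'' within $1/3$ by a polynomial of degree $O(\sqrt NK^{1/4})$. Standard error reduction gives error $1/N$ at the cost of a factor $O(\log N)$ in the degree.

Take $N=\lfloor c_1m^2/(\sqrt K\log^2m)\rfloor$ for a small constant $c_1$. If $N<K$, then \eqref{eq:starupper} follows from the bound $1/K$. Otherwise the degree is at most $m$. Encode $N$ draws from $p$ as the rows of a matrix, with a zero row for $*$. The mean of the polynomial then depends only on the $m$-profile.

Under $P'$ the draws never cover $[K]$. So under $P$ they cover it with probability at most $2/N$. If $\min_{i\in[K]}p_i\ge\ln(2K)/N$, they cover it with probability at least $1/2$. Hence $e_{B_K}(m)\le(\ln(2K)+4)/N$, which gives \eqref{eq:starupper}.

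For the first claim, put blocks with $K_i=2^{2^i}$ on both sides, and let $m=\lfloor(K_i-1)/C_0\rfloor$ for large $i$. Then $\nu(C_0m)\le K_i=O(m)$. Smaller blocks have hidden error zero, and larger ones contribute $O(m^{-2})$. Lemma~\ref{lem:assemble} and \eqref{eq:starupper} give $\optx(m)\le m^{-3/2+o(1)}$ along this sequence.

For the second claim, put blocks with $K=2^i$ on both sides. Summing \eqref{eq:starupper} gives $\optx(m)=O(m^{-4/3}\log^3m)$. Lemmas~\ref{lem:star} and~\ref{lem:assemble}, with $K=\Theta(m^{4/3})$, give $\optx(m)=\Omega(m^{-4/3})$. This family has no plateaus.
\end{proof}

\end{document}
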